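\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ox}{\overline{x}}

\begin{document}

\title{A Second-Order Characterization of\\ Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A function with Lipschitz gradient on a normed space of dimension at least two is shown to be strongly quasiconvex if and only if its second derivative is uniformly positive in the directions tangent to its level sets. If $\gamma$ is this pointwise bound, $L$ is the Lipschitz constant and $\kappa=L/\gamma$, then the worst-case modulus of strong quasiconvexity is $\gamma\exp(-\Theta(\sqrt{\kappa}))$, whereas the worst-case quadratic growth constant is $\Theta(\gamma\kappa^{-1/4})$. In Hilbert spaces, the pointwise condition also gives the rate $(1-1/\kappa)^k$ for the normalized gradient method.

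\medskip

\noindent{\small \emph{Keywords}: Strong quasiconvexity; Second-order conditions; Quadratic growth; Maximum principle}

\medskip

\noindent\textbf{Mathematics Subject Classification:} 90C26; 26B25; 35B50.
\end{abstract}

\section{Introduction}

Let $h$ be a differentiable function on an open convex subset of a real normed space $X$. Since the work of Arrow and Enthoven \cite{AE}, it has been known that quasiconvexity can be read from the gradient of $h$. For strong quasiconvexity in the sense of Polyak \cite{P}, the corresponding condition is
\begin{equation}\label{first}
h(x)\le h(y)~\Longrightarrow~\ip{\nabla h(y)}{y-x}\ge\frac{\gamma}{2}\nm{y-x}^2 .
\end{equation}
It goes back to Vladimirov, Nesterov and Chekanov \cite{VNC}. Hadjisavvas and Lara \cite{HL} found a gap in the original proof of its sufficiency, proved anew that it yields the modulus $\gamma/2$, and derived a quadratic growth estimate. It is now known that \eqref{first} yields the modulus $\gamma$ itself. This is due to Bao and Nam; see \cite[Corollary 3.2]{MHSL} and the nonsmooth extensions in that paper.

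Condition \eqref{first} compares all pairs of points, which makes it hard to verify. Strong convexity, in contrast, can be tested one point at a time through the Hessian. Quasiconvexity also has classical pointwise tests, based on the bordered Hessian, that is, on the restriction of the Hessian to the tangent spaces of the level sets \cite{AE,Cr,DAZ}. The natural candidate for strong quasiconvexity is therefore
\begin{equation}\label{hess}
\ip{\nabla h(x)}{v}=0~\Longrightarrow~\ip{\nabla^2h(x)v}{v}\ge\gamma\nm{v}^2 .
\end{equation}
It is elementary that \eqref{hess} is necessary and that it implies strict quasiconvexity. We know of no result deriving strong quasiconvexity from it for a general class of functions (see the survey \cite{GLM}). For the related weakly quasiconvex functions, Dey and Reich \cite{DR} recently showed that the analogous condition is necessary but not sufficient.

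The difficulty is that the usual proofs restrict $h$ to a line, and on a line that is never tangent to a level set, \eqref{hess} says nothing. This can indeed destroy sufficiency.

\begin{example}\label{ex:strip}
The function $h(s)=s$ on $\R$ satisfies \eqref{hess} for every $\gamma$. Next, let $h(s,u)=s-\log\cos u$ on the strip $\R\times\,]-1,1[$. Its Hessian $\mathrm{diag}(0,1+\tan^2u)$ is bounded, and its tangent directions are the multiples of $(-\tan u,1)$. Hence \eqref{hess} holds with $\gamma=1$. Both functions are affine on a whole line, so neither is strongly quasiconvex.
\end{example}

We prove that \eqref{hess} is nevertheless sufficient when $\dim X\ge2$ and $h$ has an $L$-Lipschitz gradient on all of $X$. This is the standard smoothness assumption in the study of gradient methods for strongly quasiconvex functions \cite{HLMV,LMV}. A second-order Dini derivative replaces the Hessian, so no further regularity is needed. With $\kappa=L/\gamma$, the pointwise condition implies:
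\begin{itemize}
\item strong quasiconvexity with modulus $\gamma e^{-7\sqrt\kappa}$ (Theorem \ref{th:main});
\item quadratic growth with a constant of order $\gamma\kappa^{-1/4}$ (Theorem \ref{th:growth});
\item in Hilbert spaces, convergence of the normalized gradient method at the rate $(1-1/\kappa)^k$ (Corollary \ref{cor:alg}).
\end{itemize}
The first two estimates are optimal up to their numerical constants in every dimension $\ge2$ (Theorem \ref{th:sharp}). As an application, among $C^2$ functions with bounded Hessian on a Hilbert space, the strongly quasiconvex ones are exactly those that remain quasiconvex under all small perturbations (Corollary \ref{cor:open}).

The proofs leave the line. In the Euclidean plane, \eqref{hess} says that the level curves move, as the level varies, with speed at most $1/\gamma$ times their curvature. This reading is familiar from the level set approach to curvature flows \cite{KS} and from the PDE approach to quasiconvexity \cite{BGJ}. We exploit it by deforming a segment according to the heat equation and applying a maximum principle to $h$ along the deformation.

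\section{Preliminaries}

Throughout, $\dim X\ge2$. A function $h$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ on a convex set $C$ if
\begin{equation}\label{sqc}
h((1-t)x+ty)\le\max\{h(x),h(y)\}-\frac{\gamma}{2}t(1-t)\nm{y-x}^2
\end{equation}
for all $x,y\in C$ and $t\in[0,1]$. We need the first-order characterization only in the following form.

\begin{theorem}[{\cite[Corollary 8]{HL}}]\label{th:HL}
For a G\^ateaux differentiable function on an open convex set $C$, strong quasiconvexity with modulus $\gamma$ implies \eqref{first} on $C$, and \eqref{first} on $C$ implies strong quasiconvexity with modulus $\gamma/2$.
\end{theorem}

We call $h$ \emph{$L$-smooth} if it is differentiable and $\nabla h$ is $L$-Lipschitz. In that case
\begin{equation}\label{descent}
\lvert h(y)-h(x)-\ip{\nabla h(x)}{y-x}\rvert\le\frac L2\nm{y-x}^2 .
\end{equation}
We use the two-sided upper second-order Dini derivative
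\[
h''(x;v)=\limsup_{t\to0}\frac{2}{t^2}\bigl(h(x+tv)-h(x)-t\ip{\nabla h(x)}{v}\bigr).
\]
Our second-order condition, which is \eqref{hess} for $C^2$ functions, is that for all $x,v\in X$,
\begin{equation}\label{second}
\ip{\nabla h(x)}{v}=0~\Longrightarrow~h''(x;v)\ge\gamma\nm v^2 .
\end{equation}

For the rest of this section, $h:X\to\R$ is $L$-smooth and satisfies \eqref{second} with $\gamma>0$. We always write $\kappa=L/\gamma$. Since nonzero tangent directions exist, \eqref{descent} gives $\kappa\ge1$.

\begin{remark}\label{rem:john}
By John's theorem \cite{J}, every plane in $X$ has a Euclidean norm with $|v|\le\nm v\le\sqrt2\,|v|$. For this norm, the restriction of $h$ to the plane is $2L$-smooth and satisfies \eqref{second} with the same $\gamma$.
\end{remark}

\begin{lemma}\label{lem:touch}
Let $P$ be a $C^2$ curve in $X$, and suppose that $h\circ P$ has a local maximum at an interior point $s$ of its parameter interval. Then
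\[
\gamma\nm{P'(s)}^2\le-\ip{\nabla h(P(s))}{P''(s)}.
\]
In particular, $h(z)<\max\{h(x),h(y)\}$ whenever $x\ne y$ and $z\in\,]x,y[$.
\end{lemma}

\begin{proof}
Put $p=P(s)$ and $v=P'(s)$, so that $\ip{\nabla h(p)}{v}=0$. By the mean value theorem and the continuity of $\nabla h$,
\[
h(p)\ge h(P(s+t))=h(p+tv)+\frac{t^2}{2}\ip{\nabla h(p)}{P''(s)}+o(t^2).
\]
Now apply \eqref{second}. Taking $P$ affine shows that $h$ has no interior maximum on a nondegenerate segment.
\end{proof}

The next lemma is our main tool. It bends a chord of a sublevel set into a curve that remains in that set.

\begin{lemma}\label{lem:heat}
Let $y,v,w\in X$ and $D,b,m>0$ satisfy
\[
h(y+Dv)\le h(y),\qquad \ip{\nabla h(y)}{w}\le b,\qquad \inf_{\sigma\in\R}\nm{v+\sigma w}^2\ge m .
\]
Let $W$ be a bounded smooth solution of $W_t+W_{ss}=0$ on $[0,D]\times[0,\infty[$ such that, for every $t\ge0$, we have $W(D,t)=0$, $W(0,t)\ge0$ and
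\begin{equation}\label{bdry}
b\,W(0,t)+\frac L2\nm w^2\,W(0,t)^2\le m\gamma t .
\end{equation}
Then $h(y+sv+W(s,0)w)\le h(y)$ for all $s\in[0,D]$.
\end{lemma}

\begin{proof}
Let $P(s,t)=y+sv+W(s,t)w$. Given $\varepsilon>0$, set
\[
F(s,t)=h(P(s,t))-h(y)-m\gamma t-\varepsilon e^{-t}.
\]
We have $F(D,t)<0$, and $F(0,t)<0$ by \eqref{descent} and \eqref{bdry}. Since $P$ is bounded, $F\to-\infty$ uniformly in $s$ as $t\to\infty$. If $F$ were positive somewhere, it would attain its maximum at a point with $0<s<D$ and $t\ge0$, and there $F_t\le0$. But $P_t=-P_{ss}$, so Lemma \ref{lem:touch} applied to $P(\cdot,t)$ gives
\[
F_t=-\ip{\nabla h(P)}{P_{ss}}-m\gamma+\varepsilon e^{-t}\ge\gamma\nm{P_s}^2-m\gamma+\varepsilon e^{-t}>0 .
\]
Hence $F\le0$. Take $t=0$ and let $\varepsilon\to0$.
\end{proof}

We will build $W$ from the bounded solutions
\[
V^\xi(s,t)=1-\frac sD-e^{-\xi^2t}\,\frac{\sinh(\xi(D-s))}{\sinh(\xi D)},\qquad\xi>0,
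\]
which vanish at $s=D$ and satisfy
\begin{equation}\label{modes}
V^\xi(0,t)=1-e^{-\xi^2t},\qquad V^\xi_s(0,0)=\xi\coth(\xi D)-\frac1D\ge\xi-\frac1D .
\end{equation}

The last lemma reflects the fact that curve shortening removes area at a constant rate \cite{GH}. Its comparison function has Angenent's ovals \cite{An} as level curves.

\begin{lemma}\label{lem:area}
If $X$ is the Euclidean plane and $T$ is a triangle of area $|T|$, then
\[
\max_Th-\min_Th\ge\frac{\gamma}{8\pi}|T| .
\]
\end{lemma}

\begin{proof}
We may assume $|T|>0$. The triangle contains a rectangle of area $|T|/2$, standing on its longest side. In suitable orthonormal coordinates this rectangle is $[-\alpha,\alpha]\times[-\beta,\beta]$, with $\alpha\ge\beta$ and $8\alpha\beta=|T|$. Let $\omega=2\beta/\pi$, $0<\gamma'<\gamma$ and
\[
B(s,u)=\gamma'\omega^2\bigl(\log\cosh(s/\omega)-\log\cos(u/\omega)\bigr).
\]
Since $B\to+\infty$ as $|u|\to\beta$, the function $h-B$ attains its maximum over $[-\alpha,\alpha]\times\,]-\beta,\beta[$ at some $p=(s,u)$.

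Suppose that $|s|<\alpha$. Then $\nabla h(p)=\nabla B(p)$ and $h''(p;v)\le\ip{\nabla^2B(p)v}{v}$ for all $v$. With $\sigma=\tanh(s/\omega)$ and $\tau=\tan(u/\omega)$,
\[
\nabla B(p)=\gamma'\omega(\sigma,\tau),\qquad\nabla^2B(p)=\gamma'\,\mathrm{diag}(1-\sigma^2,1+\tau^2).
\]
Take $v=(\tau,-\sigma)$ if $p\neq0$, and any $v\ne0$ if $p=0$. Then $\ip{\nabla h(p)}{v}=0$ and $h''(p;v)\le\gamma'|v|^2$, contrary to \eqref{second}.

Thus $|s|=\alpha$. Since $\alpha/\omega\ge\pi/2$, and $\log\cosh z\ge z-\log2\ge z/2$ for $z\ge\pi/2$,
\[
h(p)-h(0)\ge B(p)\ge\frac{\gamma'\omega\alpha}{2}=\frac{\gamma'|T|}{8\pi}.
\]
Let $\gamma'\to\gamma$.
\end{proof}

\section{Main Results}

We begin with the second-order characterization.

\begin{theorem}\label{th:main}
Let $X$ be a normed space with $\dim X\ge2$, let $h:X\to\R$ be $L$-smooth, and let $\gamma>0$. If $h$ is strongly quasiconvex with modulus $\gamma$, then \eqref{second} holds. Conversely, if \eqref{second} holds, then $h$ is strongly quasiconvex with modulus
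\[
\gamma\exp\bigl(-7\sqrt{L/\gamma}\,\bigr).
\]
\end{theorem}

\begin{proof}
$(\Rightarrow)$: Inequality \eqref{sqc} at the midpoint of $[x-tv,x+tv]$ reads
\[
\max\{h(x+tv),h(x-tv)\}-h(x)\ge\frac\gamma2t^2\nm v^2 .
\]
This gives \eqref{second}.

$(\Leftarrow)$: Assume first that $X$ is the Euclidean plane. We claim that
\begin{equation}\label{planar}
h(x)\le h(y)~\Longrightarrow~\ip{\nabla h(y)}{y-x}\ge\frac\gamma2\sqrt{\pi\kappa}\;e^{-1-2\sqrt{\pi\kappa}}\,|y-x|^2 .
\end{equation}
Let $x\ne y$ and $h(x)\le h(y)$. Put $D=|x-y|$, $v=(x-y)/D$ and $b=-\ip{\nabla h(y)}{v}$.

Suppose for the moment that $b>0$. Choose a unit vector $\tau$ with $\ip{\nabla h(y)}{\tau}=0$ and $\ip\tau v\ge0$, and let $w=\tau-v$. Then
\[
\ip{\nabla h(y)}{w}=b,\qquad|w|^2\le2,\qquad\min_{\sigma\in\R}|v+\sigma w|^2=\Bigl|\frac{v+\tau}{2}\Bigr|^2\ge\frac12 .
\]
Set
\[
c=\frac{1}{2\sqrt{\pi\kappa}},\qquad\Xi=\frac{\gamma}{4cb}.
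\]
Since $\ip{\nabla h(y)}{y-x}=bD$, the conclusion of \eqref{planar} is equivalent to
\begin{equation}\label{XiD}
\log(\Xi D)\le1+\frac1c .
\end{equation}
We may thus assume that $\Xi D>1$. Define
\[
W=c\int_{1/D}^{\Xi}V^\xi\,\frac{d\xi}{\xi^2}.
\]
From $1-e^{-\xi^2t}\le\xi^2t$ and $\int_0^\infty(1-e^{-\xi^2t})\xi^{-2}\,d\xi=\sqrt{\pi t}$ we obtain
\[
0\le W(0,t)\le c\min\{\Xi t,\sqrt{\pi t}\}.
\]
Consequently,
\[
b\,W(0,t)+\frac L2|w|^2W(0,t)^2\le bc\,\Xi t+\pi Lc^2t=\frac{\gamma t}{2}.
\]
By Lemma \ref{lem:heat} with $m=1/2$, we have $h(y+sv+W(s,0)w)\le h(y)$ on $[0,D]$, with equality at $s=0$. Differentiating at $s=0$ gives $-b+bW_s(0,0)\le0$. Hence, by \eqref{modes},
\[
1\ge W_s(0,0)\ge c\int_{1/D}^\Xi\Bigl(\xi-\frac1D\Bigr)\frac{d\xi}{\xi^2}\ge c\bigl(\log(\Xi D)-1\bigr),
\]
which is \eqref{XiD}.

We now check that $b$ is always positive. Let $z=(x+y)/2$. By Lemma \ref{lem:touch}, $h<h(y)$ on $[z,y[$. The mean value theorem provides $y_k\in\,]z,y[$ with $y_k\to y$ and $\ip{\nabla h(y_k)}{y_k-z}>0$. For large $k$ we also have $h(z)\le h(y_k)$, so the case already treated applies to the pair $z,y_k$. Passing to the limit, we get $\ip{\nabla h(y)}{y-z}>0$, that is, $b>0$. This proves \eqref{planar}.

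For general $X$, apply \eqref{planar} in a plane containing $x$ and $y$. By Remark \ref{rem:john}, this replaces $\kappa$ by $2\kappa$ and $|y-x|^2$ by $\frac12\nm{y-x}^2$. Theorem \ref{th:HL} then gives the modulus
\[
\frac\gamma4\sqrt{2\pi\kappa}\;e^{-1-2\sqrt{2\pi\kappa}}\ge\frac\gamma5e^{-5.1\sqrt\kappa}\ge\gamma e^{-7\sqrt\kappa},
\]
where we used $\kappa\ge1$.
\end{proof}

\begin{remark}
The proof is local to a neighborhood of the segment. Indeed, $|V^\xi|\le1$ gives $|W|\le cD$, so $h$ is evaluated only at distance less than $\nm{y-x}/\sqrt\kappa$ from $[x,y]$. Suppose that $h$ is $L$-smooth and satisfies \eqref{second} just on the $\delta$-neighborhood of a bounded open convex set $C$. Enlarging $L$ if necessary, we find that $h$ is strongly quasiconvex on $C$ with modulus
\[
\gamma\exp\bigl(-7\max\{\sqrt{L/\gamma},\ \delta^{-1}\mathrm{diam}\,C\}\bigr).
\]
Example \ref{ex:strip} shows that some dependence on the domain is unavoidable.
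\end{remark}

It follows that strong quasiconvexity of smooth functions on $X$ is a local property. Recall that $\nabla h$ is \emph{strongly pseudomonotone} if there is $\mu>0$ such that $\ip{\nabla h(x)}{y-x}\ge0$ implies $\ip{\nabla h(y)}{y-x}\ge\mu\nm{y-x}^2$.

\begin{corollary}
For an $L$-smooth function $h:X\to\R$, the following are equivalent:
\begin{enumerate}
\item[$(a)$] $h$ is strongly quasiconvex;
\item[$(b)$] for some $\gamma>0$, every point has a convex neighborhood on which $h$ is strongly quasiconvex with modulus $\gamma$;
\item[$(c)$] $\nabla h$ is strongly pseudomonotone;
\item[$(d)$] \eqref{second} holds for some $\gamma>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly $(a)\Rightarrow(b)$, and $(a)\Rightarrow(c)$ follows from \eqref{first}, as observed in \cite{LMV}. The first part of the proof of Theorem \ref{th:main} shows that $(b)\Rightarrow(d)$. If $(c)$ holds and $\ip{\nabla h(x)}{v}=0$, then $\ip{\nabla h(x+tv)}{v}\ge\mu t\nm v^2$ for $t>0$, and integration gives $(d)$. Finally, $(d)\Rightarrow(a)$ is Theorem \ref{th:main}.
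\end{proof}

Strong quasiconvexity is not preserved by sums. The pointwise criterion shows that it is preserved by small smooth perturbations, and that this stability characterizes it.

\begin{corollary}\label{cor:open}
Let $X$ be a Hilbert space, and let $\mathcal C$ be the space of $C^2$ functions on $X$ with bounded Hessian, normed by $\nm f_{\mathcal C}=|f(0)|+\nm{\nabla f(0)}+\sup_X\nm{\nabla^2f}$. The interior of the set of quasiconvex functions in $\mathcal C$ is the set of strongly quasiconvex functions in $\mathcal C$.
\end{corollary}

\begin{proof}
Let $h$ be an interior point. Fix a smooth compactly supported $\psi:\R\to\R$ with $\psi(r)=r/2$ near $0$. The functions $f_x=\psi(\nm{\cdot-x}^2)$, $x\in X$, are bounded in $\mathcal C$. Hence there is $\gamma>0$ such that every $h-\gamma f_x$ is quasiconvex. A quasiconvex $C^2$ function has a nonnegative Hessian in tangent directions. Using this at $x$ gives \eqref{hess} for $h$, and Theorem \ref{th:main} applies.

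Conversely, let $h\in\mathcal C$ be $L$-smooth and strongly quasiconvex with modulus $\gamma$. It has a minimizer $\ox$ (see the first paragraph of the proof of Theorem \ref{th:growth}). By \eqref{hess} at $\ox$ and continuity, $\nabla^2h\succeq\frac\gamma2I$ on a ball $U$ centered at $\ox$. Outside $U$, \eqref{first} gives $\nm{\nabla h(x)}\ge\frac\gamma2\nm{x-\ox}\ge c(1+\nm x)$ for some $c>0$.

Let $\nm f_{\mathcal C}\le\varepsilon$, so that $\nm{\nabla f(x)}\le\varepsilon(1+\nm x)$. For $x\notin U$, a unit vector $v$ orthogonal to $\nabla(h+f)(x)$ lies within $\varepsilon/c$ of its projection onto $\nabla h(x)^\perp$. Therefore
\[
\ip{\nabla^2(h+f)(x)v}{v}\ge\gamma(1-\varepsilon^2/c^2)-2L\varepsilon/c-\varepsilon .
\]
For small $\varepsilon$, the function $h+f$ thus satisfies \eqref{hess} with constant $\gamma/4$, both in $U$ and outside it. By Theorem \ref{th:main}, it is strongly quasiconvex.
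\end{proof}

We turn to quadratic growth. Combining Theorem \ref{th:main} with \cite[Corollary 9]{HL} gives a growth constant that is exponentially small in $\sqrt\kappa$. The true loss is only a fourth root.

\begin{theorem}\label{th:growth}
Let $h:X\to\R$ be $L$-smooth and satisfy \eqref{second}. If $X$ is complete, then $h$ has a unique minimizer. In any normed space, a minimizer $\ox$ satisfies
\[
h(y)\ge h(\ox)+\frac{\gamma}{1500\,\kappa^{1/4}}\nm{y-\ox}^2,\qquad\forall~y\in X .
\]
\end{theorem}

\begin{proof}
By Theorems \ref{th:main} and \ref{th:HL}, both \eqref{sqc} and \eqref{first} hold with some positive modulus. By \eqref{first} the sublevel sets are bounded, so $h$ is bounded below by \eqref{descent}. By \eqref{sqc} with $t=1/2$, every minimizing sequence is Cauchy. This proves the first assertion.

For the estimate, assume first that $X$ is the Euclidean plane. Let $h(\ox)=0$ and $y\ne\ox$, and choose orthonormal coordinates $(s,u)$ with $y=(0,0)$ and $\ox=(D,0)$, $D>0$. Put $\Delta=h(y)>0$ and $N=\gamma D^2/\Delta$. We show that
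\begin{equation}\label{Nbound}
N\le600\,\kappa^{1/4}.
\end{equation}
We may assume that $N\ge144$. The plan is to find a triangle of large area on which $h\le\Delta$. Set
\[
n=\lfloor N/144\rfloor\ge\frac{N}{288},\qquad d=\frac{D}{2n},\qquad b=\frac d2\sqrt{\gamma L},\qquad A=d\sqrt{\gamma/L}.
\]

Starting with $t_{-1}=\Delta$, define successively for $j=0,\dots,2n$
\[
I_j=\{u:h(jd,u)\le t_{j-1}\},\qquad M_j=\min_{u\in I_j}\bigl(h(jd,u)-bu\bigr).
\]
Let $u_j$ attain this minimum, and put $p_j=(jd,u_j)$ and $t_j=h(p_j)$. The sets $I_j$ are compact. They are nonempty, because $0\in I_0$ and, for $j\ge1$, the segment $[p_{j-1},\ox]$ meets the line $s=jd$. By construction,
\[
\Delta\ge t_0\ge\dots\ge t_{2n}\ge0,\qquad\partial_uh(p_j)\le b .
\]
Indeed, if $\partial_uh(p_j)>b$, then lowering $u_j$ slightly would decrease both $h$ and $h-bu$.

For $1\le j\le2n-1$, apply Lemma \ref{lem:heat} at the point $p_{j-1}$, on the interval $[0,2d]$, with
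\[
v=\frac{p_{j+1}-p_{j-1}}{2d},\qquad w=(0,1),\qquad m=1,\qquad W=AV^{1/d}.
\]
Here $V^{1/d}$ is formed with $2d$ in place of $D$. The choice $m=1$ is valid because the first coordinate of $v$ is $1$. Condition \eqref{bdry} holds because $W(0,t)\le A\min\{1,t/d^2\}$ and $bA=\frac L2A^2=\frac12\gamma d^2$. Thus $\frac12(u_{j-1}+u_{j+1})+W(d,0)\in I_j$, where
\[
W(d,0)=A\Bigl(\frac12-\frac{1}{2\cosh1}\Bigr)\ge\frac A6 .
\]
The minimality of $M_j$ gives $M_j\le t_{j-1}-\frac b2(u_{j-1}+u_{j+1})-\frac1{12}\gamma d^2$, that is,
\[
M_{j-1}-2M_j+M_{j+1}\ge\frac{\gamma d^2}{6}-(t_{j-1}-t_{j+1}).
\]
Multiply by $\min\{j,2n-j\}$ and sum over $j$. These weights are at most $n$ and add up to $n^2$, while the nonnegative numbers $t_{j-1}-t_{j+1}$ add up to at most $2\Delta$. Hence
\[
M_0-2M_n+M_{2n}\ge\frac{\gamma D^2}{24}-2n\Delta .
\]
Let $\ell=u_n-\frac12(u_0+u_{2n})$. The left-hand side equals $t_0-2t_n+t_{2n}+2b\ell$, which is at most $\Delta+2b\ell$. By the choice of $n$,
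\[
2b\ell\ge\frac{\gamma D^2}{24}-3n\Delta\ge\frac{\gamma D^2}{48},\qquad\text{so}\qquad\ell\ge\frac{nD}{24\sqrt\kappa}.
\]
The triangle with vertices $p_0,p_n,p_{2n}$ has area $D\ell/2$, and $0\le h\le\Delta$ on it. Lemma \ref{lem:area} yields
\[
\Delta\ge\frac{\gamma nD^2}{384\pi\sqrt\kappa}.
\]
Therefore $N^2\le288\,nN\le288\cdot384\pi\sqrt\kappa$, and \eqref{Nbound} follows.

For general $X$, use Remark \ref{rem:john} in a plane through $\ox$ and $y$, and note that $2\cdot2^{1/4}\cdot600<1500$.
\end{proof}

In Hilbert spaces, the shape of the sublevel sets is also controlled polynomially in $\kappa$. The outer inclusion below is a version of Blaschke's rolling theorem (compare \cite{V}), and we derive it directly from Lemma \ref{lem:touch}. Closed balls are denoted by $B(x,r)$.

\begin{theorem}\label{th:balls}
Let $X$ be a Hilbert space, let $h:X\to\R$ be $L$-smooth and satisfy \eqref{second}, and let $\ox$ be its minimizer. For $y\ne\ox$, put $\nu=\nabla h(y)/\nm{\nabla h(y)}$ and $R_0=\gamma^{-1}\sqrt{2L(h(y)-h(\ox))}$. Then
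\[
B(\ox,R_0/\kappa)\subseteq\{x:h(x)\le h(y)\}\subseteq B(y-R_0\nu,R_0).
\]
Consequently, with $q=1-1/\kappa$,
\begin{equation}\label{angle}
\ip{\nu}{y-\ox}\ge\sqrt{1-q^2}\,\nm{y-\ox}.
\end{equation}
\end{theorem}

\begin{proof}
Note that $\nabla h(y)\ne0$ by Theorems \ref{th:main} and \ref{th:HL}. Let $h(\ox)=0$ and denote the sublevel set by $S$. Inequality \eqref{descent} gives the first inclusion, as well as $\nm{\nabla h}^2\le2Lh$.

Fix $R>R_0$ and $x\in S$ with $0<\nm{x-y}\le2R$. Work in a plane through $x$ and $y$ that is parallel to $\nu$. For $|k|\le1/R$, let $\Gamma_k$ be the arc from $y$ to $x$ that has constant signed curvature $k$ and is at most a half circle. The function $M(k)=\max_{\Gamma_k}h$ is continuous, $M\ge h(y)$, and $M(0)=h(y)$. If $M(k)>h(y)$, the maximum is interior to the arc, and Lemma \ref{lem:touch} gives $\gamma\le\sqrt{2LM(k)}/R$. Thus $M$ omits the nonempty interval $]h(y),\gamma^2R^2/(2L)[$, and so $M\equiv h(y)$.

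The initial tangents of these arcs therefore have nonpositive inner product with $\nu$. They fill all directions in the plane within the angle $\arcsin(\nm{x-y}/(2R))$ of $x-y$. It follows that
\begin{equation}\label{roll}
\ip\nu{y-x}\ge\frac{\nm{y-x}^2}{2R}.
\end{equation}
In particular, the only point of $S$ that can be at distance $2R$ from $y$ is $y-2R\nu$. If $S$ had a point at a greater distance, it would have one off the line $y+\R\nu$, since $S$ is convex with nonempty interior. The segment from that point to $y$ would give a contradiction. Hence \eqref{roll} holds on all of $S$, and letting $R\to R_0$ proves the second inclusion.

The two inclusions imply $\nm{y-\ox-R_0\nu}\le qR_0$. Squaring, we find
\[
2R_0\ip\nu{y-\ox}\ge\nm{y-\ox}^2+(1-q^2)R_0^2\ge2R_0\sqrt{1-q^2}\,\nm{y-\ox}.\qedhere
\]
\end{proof}

Inequality \eqref{angle} is the angle condition under which Shor \cite{Sh} and Goffin \cite{Go} obtain linear convergence with geometrically decreasing steps. Their argument gives the following. The restriction $\kappa\ge4$ is harmless, since $L$ can be enlarged.

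\begin{corollary}\label{cor:alg}
In the setting of Theorem \ref{th:balls}, let $\kappa\ge4$ and $r_0\ge\nm{x_0-\ox}$. As long as $x_k\ne\ox$, define
\[
x_{k+1}=x_k-r_0q^k\sqrt{1-q^2}\,\frac{\nabla h(x_k)}{\nm{\nabla h(x_k)}}.
\]
Then $\nm{x_k-\ox}\le(1-\gamma/L)^k\,r_0$.
\end{corollary}

\begin{proof}
Let $r_k=r_0q^k$ and suppose that $r=\nm{x_k-\ox}\le r_k$. By \eqref{angle},
\[
\nm{x_{k+1}-\ox}^2\le r^2-2(1-q^2)r_kr+(1-q^2)r_k^2 .
\]
The right-hand side is convex in $r\in[0,r_k]$, with endpoint values $(1-q^2)r_k^2$ and $q^2r_k^2$. Since $q^2\ge1/2$, it is at most $r_{k+1}^2$.
\end{proof}

This is the classical rate of gradient descent with step $1/L$ for $\gamma$-strongly convex functions. For comparison, the analysis of gradient descent in \cite{LMV} gives the factor $(1-\mu^2/(4L^2))^{1/2}$ per step, where $\mu$ is the modulus of strong quasiconvexity. Our last result shows that $\mu$ can really be exponentially smaller than $\gamma$, and that the exponent $1/4$ in Theorem \ref{th:growth} is exact.

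\begin{theorem}\label{th:sharp}
There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $X$ be a Hilbert space with $\dim X\ge2$, and let $L/\gamma=\kappa\ge\kappa_0$. Among the $L$-smooth functions on $X$ that satisfy \eqref{second} and are minimized at $0$:
\begin{enumerate}
\item[$(a)$] there is one that is not strongly quasiconvex with any modulus greater than $C\gamma e^{-c\sqrt\kappa}$;
\item[$(b)$] there is one with $h(y)-h(0)\le C\gamma\kappa^{-1/4}\nm y^2$ for some $y\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $h$ may be multiplied by a positive constant, only the ratio $\kappa$ matters. Write $X=\R\oplus Z$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that are independent of the point and of the parameters $\lambda$ and $N$ below.

$(a)$ We first work in the plane. We prescribe the support functions of the sublevel sets, so that one level curve has an exponentially sharp tip.

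\emph{The support functions.} Fix a smooth, even, $\pi$-periodic function $\varphi$ that is nonincreasing on $[0,\pi/2]$, with $\varphi(0)=1$ and $\varphi=0$ on $[\pi/4,\pi/2]$. For $\lambda\ge1$, let
\[
\rho(\theta)=8e^{-\lambda\varphi(\theta)},\qquad K(\theta)=\frac12\int_0^\pi\rho(\theta+\sigma)\sin\sigma\,d\sigma,\qquad a(\theta)=\frac{\eta\rho(\theta)}{\lambda^2},
\]
where $\eta\in\,]0,1/8]$ will be fixed shortly. The function $K$ is even and $\pi$-periodic. Integration by parts gives $K+K''=\rho$ and $|K'|\le8$. Also $2\le K\le8$, because $\rho=8$ on an interval of length $\pi/2$ in each period. Finally, $0<a\le1$, $|a'|\lesssim\lambda a$ and $|a''|\lesssim\lambda^2a$. For $t>-1$, define
\begin{gather*}
\beta=(t^2+a^4)^{1/4},\qquad\alpha=\frac t\beta,\qquad\chi=\sqrt{\frac{1+t}{2+t}},\\
J=(2+\alpha)K+\beta,\qquad H(t,\theta)=\chi J .
\end{gather*}
We have $a\le\beta$ and $-1<\alpha\le\beta$, so $J\asymp1+\beta$. Direct differentiation gives $\frac1{2\beta}\le\alpha_t\le\frac1\beta$ and $|\beta_t|\le\frac1{2\beta}$, so $J_t\asymp1/\beta$.

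As functions of $(t,a)\ne(0,0)$, both $\alpha$ and $\beta$ are smooth and homogeneous of degree one under $(t,a)\mapsto(\sigma^2t,\sigma a)$. Their derivatives $\partial_t^i\partial_a^j$ are therefore $O(\beta^{1-2i-j})$. Hence, for $f\in\{\alpha,\beta\}$ and with constants independent of $\eta$,
\[
|f_\theta|\lesssim\lambda a,\qquad|f_{\theta\theta}|\lesssim\lambda^2a,\qquad|f_{t\theta}|\lesssim\lambda a\beta^{-2},\qquad|f_{tt}|\lesssim\beta^{-3}.
\]
In the identity
\[
J+J_{\theta\theta}=(2+\alpha)\rho+\beta+(2\alpha_\theta K'+\alpha_{\theta\theta}K+\beta_{\theta\theta}),
\]
the last parenthesis is $O(\lambda^2a)=O(\eta\rho)$. Fix $\eta$, independently of $\lambda$, so that its absolute value is at most $\rho/2$. Then $J+J_{\theta\theta}\asymp\rho+\beta$. The same estimates give
\[
|J_\theta|\lesssim1+\beta,\qquad|J_{t\theta}|\lesssim\frac{1+\lambda a/\beta}{\beta},\qquad|J_{tt}|\lesssim\beta^{-3}.
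\]
Next, $\chi'=1/(2\chi(2+t)^2)$ and $(1+\beta)^2\lesssim2+t$, so
\[
0<\chi'\lesssim\chi^{-1}(1+\beta)^{-4},\qquad|\chi''|\lesssim\chi^{-3}(1+\beta)^{-6}.
\]
Put $g=1/H_t$ and $r=H+H_{\theta\theta}$. The product rule now yields
\begin{equation}\label{est}
g\asymp\chi\beta,\qquad r\asymp\chi(\rho+\beta),\qquad g^3|H_{tt}|\lesssim1,\qquad g|H_{t\theta}|\lesssim1+\frac{\lambda a}{\beta}.
\end{equation}
For the lower bound on $H_t=\chi'J+\chi J_t$, use the first term when $t<-1/2$ and the second when $t\ge-1/2$.

\emph{The function.} Since $r>0$, each $H(t,\cdot)$ is the support function of a smooth strictly convex body. With $\nu=(\cos\theta,\sin\theta)$ and $\tau=\nu'$, its boundary is parametrized by $p=H\nu+H_\theta\tau$, and
\[
p_\theta=r\tau,\qquad p_t=H_t\nu+H_{t\theta}\tau .
\]
Since $H_t>0$, each body lies in the interior of the later ones. The bodies shrink to $0$ as $t\to-1$ and exhaust the plane as $t\to\infty$. Thus $p$ is a diffeomorphism of $]-1,\infty[\,\times(\R/2\pi\mathbb Z)$ onto $\R^2\setminus\{0\}$. Define $h(p(t,\theta))=t$ and $h(0)=-1$.

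Away from $0$ we have $\nabla h=g\nu$. Differentiating this identity, we obtain the entries of the Hessian in the frame $(\nu,\tau)$:
\[
h_{\tau\tau}=\frac gr,\qquad h_{\nu\tau}=-\frac{g^2H_{t\theta}}{r},\qquad h_{\nu\nu}=-g^3H_{tt}+\frac{g^3H_{t\theta}^2}{r}.
\]
By \eqref{est} and $\rho\asymp\lambda^2a\le\lambda^2\beta$,
\[
\lambda^{-2}\lesssim\frac gr\lesssim1,\qquad\frac{g^3H_{t\theta}^2}{r}\lesssim\frac{\beta}{\rho+\beta}\Bigl(1+\frac{\lambda^2a^2}{\beta^2}\Bigr)\lesssim1 .
\]
Since $h_{\nu\tau}^2$ is the product of these two quantities, the Hessian is bounded uniformly in $\lambda$. Near the origin, $|p|\asymp\chi\asymp g$ and $h(p)-h(0)\asymp|p|^2$. So $h$ is $C^1$ there, with $\nabla h(0)=0$ and $h''(0;v)\gtrsim|v|^2$. Therefore $h$ is $L$-smooth and satisfies \eqref{second} with $L=C_1$ and $\gamma=c_1\lambda^{-2}$, for absolute constants $c_1,C_1>0$.

At $y=p(0,0)$ we have $|y|\ge H(0,0)\ge1$ and $|\nabla h(y)|\asymp a(0)\asymp\lambda^{-2}e^{-\lambda}$. If $h$ is strongly quasiconvex with modulus $\mu$, then \eqref{first} with $x=0$ gives
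\[
\mu\le\frac{2|\nabla h(y)|}{|y|}\lesssim\gamma e^{-\lambda}.
\]
Taking $\lambda=\sqrt{c_1\kappa/C_1}$ proves $(a)$ in the plane.

\emph{Higher dimensions.} The function $h(s,u)$ is even in each variable. Put $\tilde h(s,z)=h(s,\nm z)$ on $\R\oplus Z$, which is a $C^1$ function. For $u=\nm z>0$, its Hessian is the orthogonal sum of $\nabla^2h(s,u)$ and $(h_u/u)I$. We have $|h_u/u|\le C_1$, since $h_u(s,0)=0$. Moreover, $\beta$ is nondecreasing in $\theta\in[0,\pi/2]$, so $r(t,\theta')\lesssim\lambda^2g(t,\theta)$ for $0\le\theta'\le\theta\le\pi/2$. Hence
\[
u=\int_0^\theta r(t,\theta')\cos\theta'\,d\theta'\lesssim\lambda^2g\sin\theta=\lambda^2h_u .
\]
By symmetry, $h_u/u\gtrsim\lambda^{-2}$ whenever $u>0$. Finally, any line that meets the axis $z=0$ lies in a plane on which $\tilde h$ is a copy of $h$. Thus $\tilde h$ has the same properties as $h$, possibly with a smaller $c_1$.

\smallskip

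$(b)$ Let $N\ge3$ and $\varepsilon=N^{-2}$. For $(s,z)\in\R\oplus Z$ and $t>-1/\varepsilon$, set
\[
F(s,z,t)=\frac{\varepsilon s^2+\nm z^2}{1+\varepsilon t}+e^{-t}\cosh s .
\]
We have $F_t<0$, $F(s,z,0)\ge1$, and $F\to0$ as $t\to\infty$. Hence the equation $F=1$ defines a smooth function $t=h(s,z)\ge0$, with $h(0)=0$. On its graph, put
\[
\sigma=1+\varepsilon t,\qquad\alpha=\varepsilon/\sigma,\qquad E=e^{-t}\cosh s,\qquad k=-F_t=\alpha(1-E)+E .
\]
Then $\max\{\alpha,E\}\le k\le\min\{1,\alpha+E\}$. If $t\le N^2$, then $\sigma\le2$. If $t\ge N^2$, then $s^2\le1/\alpha=N^2+t\le2t$, and so $E\le e^{-t/2}\le1/\sigma$. In both cases $k\le2/\sigma$.

With $\nabla$ acting on $(s,z)$, implicit differentiation gives $\nabla h=\nabla F/k$ and
\[
k\nabla^2h=\nabla^2F+\nabla F_t\otimes\nabla h+\nabla h\otimes\nabla F_t+F_{tt}\,\nabla h\otimes\nabla h .
\]
Since $\nabla^2F=\mathrm{diag}(2\alpha+E,\frac2\sigma I)\succeq kI$, condition \eqref{hess} holds with $\gamma=1$. From $\varepsilon s^2+\nm z^2\le\sigma$ and $E\le2/\sigma$ we get
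\begin{gather*}
\nm{\nabla^2F}\lesssim\sigma^{-1},\qquad\nm{\nabla F}\lesssim\sigma^{-1/2},\\
\nm{\nabla F_t}\le2\alpha\sigma^{-1/2}+E,\qquad0\le F_{tt}\le2\alpha^2+E .
\end{gather*}
Using $\alpha\le k\le1\le\sigma$, we conclude that
\[
\nm{\nabla^2h}\lesssim\frac1{\sigma\alpha}+\frac E{k^3}=N^2+\frac{E}{k^3}.
\]
The last term is at most $\alpha^{-2}\le4N^4$ when $t\le N^2$, and at most $(2t)^3e^{-t/2}\lesssim1$ otherwise. So $h$ is $C_2N^4$-smooth for an absolute constant $C_2$.

At $y=(N/2,0)$ we have $F(y,N)\le\frac14+e^{-N/2}<1$. Hence $h(y)\le N=4\nm y^2/N$. Taking $N=(\kappa/C_2)^{1/4}$ proves $(b)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{An}\textsc{S.B. Angenent}, Shrinking doughnuts, in ``Nonlinear Diffusion Equations and Their Equilibrium States, 3'', Birkh\"auser, Boston, 21--38, (1992).

\bibitem{AE}\textsc{K.J. Arrow, A.C. Enthoven}, Quasi-concave programming, \textit{Econometrica}, \textbf{29}, 779--800, (1961).

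\bibitem{BGJ}\textsc{E.N. Barron, R. Goebel, R.R. Jensen}, Quasiconvex functions and nonlinear PDEs, \textit{Trans. Amer. Math. Soc.}, \textbf{365}, 4229--4255, (2013).

\bibitem{Cr}\textsc{J.-P. Crouzeix}, On second order conditions for quasiconvexity, \textit{Math. Programming}, \textbf{18}, 349--352, (1980).

\bibitem{DR}\textsc{S. Dey, S. Reich}, Weak quasi-convexity: first- and second-order conditions, monotonicity, and quadratic functions, arXiv:2611.13878, (2026).

\bibitem{DAZ}\textsc{W.E. Diewert, M. Avriel, I. Zang}, Nine kinds of quasiconcavity and concavity, \textit{J. Econom. Theory}, \textbf{25}, 397--420, (1981).

\bibitem{GH}\textsc{M. Gage, R.S. Hamilton}, The heat equation shrinking convex plane curves, \textit{J. Differential Geom.}, \textbf{23}, 69--96, (1986).

\bibitem{Go}\textsc{J.-L. Goffin}, On convergence rates of subgradient optimization methods, \textit{Math. Programming}, \textbf{13}, 329--347, (1977).

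\bibitem{GLM}\textsc{S.-M. Grad, F. Lara, R.T. Marcavillaca}, Strongly quasiconvex functions: what we know (so far), arXiv:2410.23055, (2024).

\bibitem{HL}\textsc{N. Hadjisavvas, F. Lara}, Characterizations of strongly quasiconvex functions, arXiv:2509.21580, (2025).

\bibitem{HLMV}\textsc{N. Hadjisavvas, F. Lara, R.T. Marcavillaca, P.T. Vuong}, Heavy ball and Nesterov accelerations with Hessian-driven damping for nonconvex optimization, arXiv:2506.15632, (2025).

\bibitem{J}\textsc{F. John}, Extremum problems with inequalities as subsidiary conditions, in ``Studies and Essays Presented to R. Courant on his 60th Birthday'', Interscience, New York, 187--204, (1948).

\bibitem{KS}\textsc{R.V. Kohn, S. Serfaty}, A deterministic-control-based approach to motion by curvature, \textit{Comm. Pure Appl. Math.}, \textbf{59}, 344--407, (2006).

\bibitem{LMV}\textsc{F. Lara, R.T. Marcavillaca, P.T. Vuong}, Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions, \textit{J. Optim. Theory Appl.}, \textbf{206}, article 60, (2025).

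\bibitem{MHSL}\textsc{J. Matos Ascona, J.C. Huaccha Neyra, L. Santa Cruz Calder\'on, H. L\'opez-L\'azaro}, First-order characterizations of strong quasiconvexity with the exact modulus, arXiv:2611.17477, (2026).

\bibitem{P}\textsc{B.T. Polyak}, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, \textit{Soviet Math. Dokl.}, \textbf{7}, 72--75, (1966).

\bibitem{Sh}\textsc{N.Z. Shor}, ``Minimization Methods for Non-Differentiable Functions'', Springer, Berlin, (1985).

\bibitem{V}\textsc{J.-P. Vial}, Strong convexity of sets and functions, \textit{J. Math. Econom.}, \textbf{9}, 187--205, (1982).

\bibitem{VNC}\textsc{A.A. Vladimirov, Yu.E. Nesterov, Yu.N. Chekanov}, On uniformly quasi-convex functionals, \textit{Vestn. Mosk. Univ., Ser. XV}, no.~4, 18--27, (1978).

\end{thebibliography}
\end{document}
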